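# Regret Decays as the Inverse Square Root of Quantum Memory in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning in which the agent follows a classical trajectory and can call quantum transition oracles only at the state-action pair it is visiting. Each quantum mean estimate is then spread over many visits, in an order that the agent does not control. We ask how the regret depends on the number $m$ of qubits kept between steps. For $S$ states, horizon $H$, $K$ episodes, any fixed number of actions and logarithmically many calls to each oracle per visit, we show that the minimax regret is
$$\tilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3SK},\ H^2S\sqrt{1+SH/m}\Big\}\Big)$$
for every $m\ge0$, where $\tilde\Theta$ hides logarithmic factors. The algorithm lets many mean estimates share one qubit. The lower bound holds for fully adaptive agents with unlimited classical memory. For a growing number $A$ of actions, the two bounds differ by a further factor of at most $\sqrt A$.

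## 1. Introduction

Quantum mean estimation reaches error $1/n$ with about $n$ oracle calls, whereas sampling reaches only $1/\sqrt n$. In *reinforcement learning* (RL), this can turn a regret of order $\sqrt K$ into one that is polylogarithmic in the number $K$ of episodes. Ganguly et al. (2023) proposed an architecture for this purpose. The trajectory stays classical, and each visit to a state-action pair supplies one *quantum random variable* (q.r.v.) for every possible next state.

This architecture has a feature that multi-armed bandits and generative models lack. In those settings the learner chooses which oracle to call, so it can finish one estimate before starting another. Here the environment chooses the state. An unfinished estimate must survive in quantum memory until its state comes back, while many other estimates are also in progress. The algorithm of Ganguly et al. keeps every q.r.v. it has received. This leads to the following question:

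*What is the smallest regret of an agent that can carry only $m$ qubits from one step to the next?*

A deterministic policy can visit $SH$ different transition distributions. Serving $m$ of them at a time would slow estimation by a factor $SH/m$. We show that the true price is the square root of this factor. Our contributions are as follows.

1. We give an estimator that runs $g$ interleaved mean estimations on one qubit. Whatever the order of arrivals, a mean that has been visited $n$ times is known to within $\tilde O(\sqrt g/n)$.
2. We build on it an $m$-qubit algorithm, MQ-VI, with regret $\tilde O(H^2SA\sqrt{1+SH/m})$.
3. We prove that every $m$-qubit agent has regret $\tilde\Omega(\min\{HK,\sqrt{H^3SAK},H^2SA\sqrt{1+SH/(Am)}\})$. In particular, for $K\le S^2H^2/m$ the oracles improve the worst-case regret by at most logarithmic factors.

Together with the classical minimax bound, these results settle the dependence on $S,H,K$ and $m$ up to logarithmic factors. They also settle the dependence on $A$ when $m=0$ or $m\ge SH$. In between, a gap of at most $\sqrt A$ remains.

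Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the algorithm and Section 5 bounds its regret. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Background and Related Work

**Classical reinforcement learning:** Optimistic value iteration goes back to Azar et al. (2017). We use the following result only when combining our bounds.

**Lemma 1** (Zhang et al., 2024). *For all $S,A,H,K$, a classical algorithm has expected regret $\tilde O(\min\{HK,\sqrt{H^3SAK}\})$.*

Our upper bound adapts reference value functions (Zhang et al., 2020), monotone variance bonuses (Zhang et al., 2021), and the union bound over short descriptions of a run from Zhang et al. (2024). Our random epoch lengths resemble the restart schedule of Luby et al. (1993). Our hard instances use a waiting state, as in Domingues et al. (2021).

**Quantum mean estimation:** Probabilities can be converted into phases as follows.

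**Lemma 2** (Gilyén et al., 2019, Section 4.2). *Suppose that measuring a designated qubit of $U|0\rangle$ gives $1$ with probability $p$. For $\zeta\in(0,1/3)$, the gates $\mathrm{diag}(1,e^{\pm ip})$ can be implemented within diamond distance $\zeta$ using $O(\log(1/\zeta))$ calls to controlled $U$ and $U^\dagger$.*

Estimating one phase on one qubit by repeatedly halving an interval is standard (Higgins et al., 2009). Random sign modulation of a probe is used in compressed quantum sensing (Magesan et al., 2013). Our estimator combines these two ideas.

**Quantum reinforcement learning:** Ganguly et al. (2023) state a regret bound of $\tilde O(H^2S^2A)$, and Zhong et al. (2024) obtain $\tilde O(H^3S^2A)$ in a related model. Neither limits quantum memory. Ambainis et al. (2025) argue that both implicitly use regret-free offline access to the oracles. In our model every call is made during an actual visit. For quantum bandits, Liu et al. (2026) show that the minimax regret is $\Theta(A\log(1+K/A))$.

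**Learning with limited quantum memory:** Memory-sample tradeoffs are known for learning from copies of a state, for example in Chen et al. (2024). Closest to our result is Zheng et al. (2026). They prove a lower bound for unitary tomography that also decays as the inverse square root of the number of qubits, and nearly match it without ancillas by using random controls. Their bound concerns nonadaptive experiments with no quantum memory between them, and adaptivity removes the loss (Haah et al., 2023). Our agent may adapt, measure weakly and keep its qubits indefinitely.

To handle such agents we use a refined form of *small incremental mixing*, which was conjectured by Bravyi (2007) and proved by Van Acoleyen et al. (2013). We also use the device of conditioning on a random set of coordinates (Montanari, 2008; Brandão and Harrow, 2013).

## 3. Problem Formulation

Consider a Markov decision process (MDP) with $S$ states, $A$ actions, steps $h=0,\dots,H-1$ and a fixed start state $s_0$. A *triple* $x=(h,s,a)$ has an unknown next-state distribution $P_x$ and a known reward $r_x\in[0,1]$. When $x$ and $h$ appear in the same formula, $h$ is the step of $x$. We write $V^\pi_h$, $V^*_h$ and $Q^*$ for the usual value functions, with $V^\pi_H=V^*_H=0$.

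As in Ganguly et al. (2023), each triple carries $S$ q.r.v.s, given by unitaries with
$$U_{x,s'}|0\rangle=\sqrt{1-P_x(s')}\,|0\rangle+\sqrt{P_x(s')}\,|1\rangle .$$

**Definition.** An *$(m,q)$-agent* has unlimited classical memory and a register of $m$ qubits. Each step proceeds as follows.

1. The agent sees the state and chooses a classical action. This determines a triple $x$.
2. It makes at most $q$ calls to each $U_{x,s'}$. A call applies the unitary, its inverse, or a controlled version of either.
3. It observes the next state, drawn independently from $P_x$.

Within a step the agent may use finitely many scratch qubits, arbitrary gates, and measurements with finitely many outcomes. At the end of the step, all qubits outside the register are discarded.

The regret over $K$ episodes is
$$\mathrm{Regret}=\mathbb E\Big[KV_0^*(s_0)-\sum_{k=1}^K\sum_{h=0}^{H-1}r_{x^k_h}\Big].$$
Let $\mathcal R(m,q)$ be its minimax value, with the infimum over $(m,q)$-agents and the supremum over MDPs and their unitaries.

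Put $L=\ln(2SAHK)$. The tilde notation hides powers of $L$. Our algorithm needs $q=O(L)$; the estimator used by Ganguly et al. likewise performs polylogarithmically many quantum experiments per sample.

## 4. Algorithmic Framework

Let $m\ge1$, and set
$$J=1+\lfloor\log_2K\rfloor,\qquad g=\lceil SH/m\rceil,\qquad \eta=\frac1{2JSH^2K^2},\qquad E_*=42\ln\frac2\eta,$$
$$\Lambda=18E_*\sqrt{gJ},\qquad \gamma=\frac1{500HJ},\qquad \beta=H(\Lambda+1)+\frac4\gamma\ln\frac1\eta .$$

Algorithm 1 estimates up to $g$ unknown numbers $\mu_j\in[0,1]$. Labels $j$ arrive one at a time, and each arrival of $j$ permits one use of $\mathrm{diag}(1,e^{\pm i\mu_j})$. The current errors are added, with random signs, into the phase of a single qubit.

> **Algorithm 1: Multiplex**
>
> For each label set $\hat\mu_j=\varepsilon_j=1/2$ and $E_j=Z_j=0$. Then repeat the following *round*.
>
> 1. Prepare $|+\rangle$, draw independent uniform signs $\xi_j$, and set all weights $w_j$ to $0$.
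> 2. While $\|w\|_2<1/4$: wait for a label $j$, apply $\mathrm{diag}(1,e^{i\xi_j(\mu_j-\hat\mu_j)})$, and add $\varepsilon_j$ to $w_j$.
> 3. Measure the Pauli $Y$ observable, with outcome $o=\pm1$. For every $j$, add $w_j^2$ to $E_j$ and $w_j\xi_jo$ to $Z_j$.
> 4. For every $j$ with $E_j\ge E_*$: add $\varepsilon_jZ_j/E_j$ to $\hat\mu_j$, halve $\varepsilon_j$, and reset $E_j=Z_j=0$.

The main algorithm works in *epochs*, each with a fixed policy. Every triple $x$ stores one classical *batch* $B=(N,W,y,\hat P)$, consisting of:

- a sample size $N$;
- a reference function $W$ on states, with values in $[0,H]$;
- a quantum estimate $y$ of $\langle P_x,W\rangle$;
- the empirical distribution $\hat P$ of $N$ observed next states.

Initially every batch is empty, with $N=0$. Starting from $V_H=0$, value iteration sets $Q(x)=H$ if $N=0$, and otherwise
$$Q(x)=\mathrm{clip}_{[0,H]}\Big(r_x+y+\langle\hat P,V_{h+1}-W\rangle+\gamma\,\mathrm{Var}_{\hat P}(V_{h+1}-W)+\frac\beta N\Big).\tag{1}$$
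It then sets $V_h(s)=\max_aQ(h,s,a)$.

> **Algorithm 2: MQ-VI (Multiplexed Quantum Value Iteration)**
>
> Split the $SH$ pairs $(h,s)$ into at most $m$ groups of size at most $g$, and give each group one qubit. For epochs $t=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Compute $Q^t$ and $V^t$ by Eq. (1). Let $\pi^t$ be a deterministic greedy policy. For each $x$, put $n^t_x=\max\{1,2N\}$, where $N$ is the size of its batch.
> 2. Draw a fresh length $\ell_t\in\{1,2,4,\dots,2^{J-1}\}$ with $\Pr(\ell_t\ge2^j)=2^{-j}$ for $0\le j<J$.
> 3. Play $\pi^t$ for $\ell_t$ episodes. In each group, run a new copy of Multiplex on the labels $x=(h,s,\pi^t_h(s))$, with $\mu_x=\langle P_x,V^t_{h+1}\rangle/H$.
> 4. Replace the batch of every $x$ that was visited at least $n^t_x$ times in this epoch. Take $N=n^t_x$ and $W=V^t_{h+1}$, and form $\hat P$ from the first $N$ of these visits. Let $y$ be the point of $\{0,H/K,\dots,H\}$ nearest to $H\hat\mu_x$.

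The phase gates are built during each visit. Following $U_{x,s'}$ by a known controlled rotation produces the probability $P_x(s')V^t_{h+1}(s')/H$. Lemma 2 turns it into a phase, and the $S$ phases add up to $\mu_x$.

With $\zeta=1/(4SH^2K^2)$ this takes $q=O(L)$. There are at most $SHK$ conversions, so their errors change the expected regret by at most $1$. We therefore treat the gates as exact from now on.

## 5. Regret Results for the Proposed Algorithm

### 5.1 Main Result: Regret Bound for MQ-VI

**Theorem 3.** *For every $m\ge1$, MQ-VI is an $(m,O(L))$-agent, and on every MDP*
$$\mathrm{Regret}=O\Big(H^2SA\sqrt{1+SH/m}\;L^4\Big).$$

The proof uses the accuracy of Multiplex (Section 5.2), optimism (Section 5.3), a bound on the empirical errors (Section 5.4), and a bound on how long a batch stays in use (Section 5.5).

In the analysis we let the last epoch run to its end, which cannot decrease the regret. There are then at most $K$ epochs, and $\sum_t\ell_t\le2K$. Sums over $t$ range over the epochs that are started.

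Let $\mathcal F_t$ be the history before $\ell_t$ is drawn, and let $d^t_x$ be the probability that an episode of $\pi^t$ visits $x$. We generate transitions from a table of independent variables $z_{t,x,n}\sim P_x$, where $z_{t,x,n}$ is the next state at the $n$-th visit to $x$ in epoch $t$.

### 5.2 Estimation Error on a Shared Qubit

**Lemma 4.** *Fix a sequence of arrivals from $g'\le g$ labels, in which each label occurs at most $K$ times. With probability at least $1-g'J\eta$, at all times every label $j$ that has arrived $n\ge1$ times satisfies $|\hat\mu_j-\mu_j|\le\Lambda/n$.*

*Proof.* The weights, the radii $\varepsilon_j$ and the round boundaries depend only on the arrival sequence, so they are deterministic. Call a maximal period with constant $\varepsilon_j$ a *stage* of $j$. Every round has $\|w\|_2\le3/4$. In a completed stage $\sum w_j\ge\sum w_j^2\ge1$, so the stage contains at least $1/\varepsilon_j$ arrivals of $j$. Hence each label has at most $J$ stages.

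*The radii are valid.* Put $\alpha_j=(\mu_j-\hat\mu_j)/\varepsilon_j$. The phase at the end of a round is $\sum_l\xi_lw_l\alpha_l$, and the mean of $o$ is its sine. Averaging over the signs gives
$$\mathbb E[\xi_jo\mid\text{earlier rounds}]=\sin(w_j\alpha_j)\prod_{l\ne j}\cos(w_l\alpha_l).$$
If all $|\alpha_l|\le1$, this equals $w_j\alpha_j$ times a factor in $[1-\|w\|_2^2/2,\,1]\subseteq[23/32,\,1]$.

At the end of a completed stage, the Azuma–Hoeffding inequality puts $Z_j$ within $\frac7{32}E_j$ of the sum of its conditional means, except with probability $2e^{-49E_*/2048}\le\eta$. Assume that this holds for all completed stages. If all $|\alpha_l|\le1$ so far, then $|Z_j/E_j-\alpha_j|\le\frac9{32}+\frac7{32}=\frac12$, so the update preserves $|\alpha_j|\le1$. By induction, $|\hat\mu_j-\mu_j|\le\varepsilon_j$ at all times.

*The radii are small.* Each completed round has $\|w\|_2^2\ge1/16$, and each stage has $E_j\le2E_*$. So at most $32gJE_*$ rounds are completed. Suppose that $j$ arrives $n'$ times in a stage of radius $\varepsilon$. By Cauchy–Schwarz, and allowing for one unfinished round,
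$$n'\varepsilon\le\sqrt{32gJE_*\cdot2E_*}+\tfrac14\le9E_*\sqrt{gJ}.$$
Summing the geometric series over the stages gives $n\le\Lambda/\varepsilon_j$. ∎

**Interpretation of Lemma 4:** With random signs, $g$ errors fill the phase of the qubit at the rate of their Euclidean norm. Sharing the qubit therefore costs a factor $\sqrt g$ rather than $g$.

### 5.3 Optimism of MQ-VI

Call a nonempty batch of $x$ *accurate* if, with $u=V^*_{h+1}-W$,
$$|y-\langle P_x,W\rangle|\le\frac{H(\Lambda+1)}N,\qquad \langle P_x-\hat P,u\rangle\le\gamma\,\mathrm{Var}_{\hat P}(u)+\frac{4\ln(1/\eta)}{\gamma N}.\tag{2}$$
Let $G_t\in\mathcal F_t$ be the event that all batches created before epoch $t$ are accurate.

**Lemma 5.** *With probability at least $1-1/(HK)$, all batches created are accurate. On $G_t$ we have $V^t_h\ge V^*_h$ for all $h$.*

*Proof.* The policy is fixed within an epoch, so the arrivals do not depend on that epoch's signs or measurement outcomes. We may therefore condition on the arrivals and apply Lemma 4. Since rounding costs at most $H/K\le H/N$, the first inequality in (2) fails with probability at most $SHJ\eta$ per epoch.

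For the second inequality, condition on $\mathcal F_t$. This fixes $u$ and $N=n_x^t$. Write $\bar u=u-\langle P_x,u\rangle$ and $X=-\sum_{n\le N}\bar u(z_{t,x,n})$. Apply $e^{-v-v^2}\le1-v$, valid for $|v|\le1/2$, to $v=\gamma\bar u(z_{t,x,n})/2$. By Markov's inequality, with probability at least $1-\eta$,
$$X\le\frac\gamma2\sum_{n\le N}\bar u(z_{t,x,n})^2+\frac2\gamma\ln\frac1\eta .$$
The sum of squares equals $N\,\mathrm{Var}_{\hat P}(u)+X^2/N$, and $X^2/N\le2H|X|$. If $X>0$, rearranging with $\gamma H\le1/2$ gives the second inequality in (2). If $X\le0$ it is trivial. The total failure probability is at most $2JSHK\eta=1/(HK)$.

For optimism, consider the map $f\mapsto\langle\hat P,f\rangle+\gamma\,\mathrm{Var}_{\hat P}(f)$ on $[-H,H]^S$. Its partial derivative in $f(s)$ is at least $\hat P(s)(1-4\gamma H)\ge0$. So if $V^t_{h+1}\ge V^*_{h+1}$, the argument of the clip in (1) is at least its value at $V^*_{h+1}$. By (2), that value is at least $Q^*(x)$. Backward induction on $h$ completes the proof. ∎

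### 5.4 Empirical Errors over All Batches

For a nonempty batch $B$ of $x$ with samples $z_1,\dots,z_N$, and for $u\in[-H,H]^S$, define
$$\Xi_B(u)=\sum_{n=1}^N\big(\bar u(z_n)+\gamma\bar u(z_n)^2\big)-3\gamma N\,\mathrm{Var}_{P_x}(u),\qquad\bar u=u-\langle P_x,u\rangle .$$
Let $\Xi^*_B$ be the largest positive part of $\Xi_B(V^t_{h+1}-W)$ over the epochs $t$ that use $B$, or $0$ if no epoch uses it.

**Lemma 6.** $\mathbb E\sum_B\Xi^*_B\le3SAHJ\ln(K+1)/\gamma$.

*Proof.* For $|v|\le1/2$ we have $e^{v+v^2}\le1+v+3v^2$. Hence, for fixed $u$ and independent samples,
$$\mathbb E\,e^{\gamma\Xi_B(u)}\le1.\tag{3}$$

A *slot* is a pair $(x,j)$ with $0\le j<J$, standing for the batch of $x$ of size $2^j$. A *description* $\omega$ assigns three items to each slot:

- a creation epoch in $\{1,\dots,K\}$, or none, with distinct creation epochs for slots of the same triple;
- a value $y\in\{0,H/K,\dots,H\}$;
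- a test epoch in $\{1,\dots,K\}$, or none, where only created slots may be tested.

There are at most $(K+1)^{3SAHJ}$ descriptions.

Fix $\omega$. Define $V^{t,\omega}_h$ for all $t\le K$ by running Eq. (1) backward in $h$. In epoch $t$, the triple $x$ uses the slot with the latest creation epoch $t'<t$, or the empty batch if there is none. That slot has the described value $y$, the reference $V^{t',\omega}_{h+1}$, and the samples $z_{t',x,1},\dots,z_{t',x,2^j}$. By induction, $V^{t,\omega}_{h+1}$ depends only on table entries of steps later than $h$.

Let $\Xi(\omega)$ be the sum of $\Xi_B(V^{t,\omega}_{h+1}-V^{t',\omega}_{h+1})$ over the tested slots, where $t$ is the test epoch and $t'$ the creation epoch. Different slots use disjoint table entries. Integrate out the entries of step $0$, then those of step $1$, and so on. Eq. (3) gives $\mathbb E\,e^{\gamma\Xi(\omega)}\le1$. By Jensen's inequality,
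$$\mathbb E\max_\omega\Xi(\omega)\le3SAHJ\ln(K+1)/\gamma .$$

Now describe the actual run, testing each batch with $\Xi_B^*>0$ at its maximizing epoch. For this description $V^{t,\omega}=V^t$ and $\Xi(\omega)=\sum_B\Xi^*_B$. ∎

### 5.5 Summation over Epochs

**Lemma 7.** *Let $\phi^t_x\ge0$ be $\mathcal F_t$-measurable. For each batch $B$ of $x$, including the empty one, let $\phi_B\ge0$ be at least $\phi^t_x$ in every epoch $t$ that uses $B$. Then*
$$\mathbb E\sum_t\ell_t\sum_x\frac{d^t_x\phi^t_x}{n^t_x}\le8J\;\mathbb E\sum_B\phi_B .$$

*Proof.* Abbreviate $n=n^t_x$ and $d=d^t_x$. Let $p$ be the probability, given $\mathcal F_t$, that the batch of $x$ is replaced in epoch $t$.

Suppose that $n/d\le K/2$. Then $\Pr(\ell_t\ge n/d)\ge d/(2n)$. A binomial variable whose mean is at least the integer $n$ is itself at least $n$ with probability at least $1/2$. Hence $p\ge d/(4n)$. In all cases, therefore,
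$$d/n\le4p+2/K .$$

The length $\ell_t$ is independent of $\mathcal F_t$ and has mean $(J+1)/2\le J$. Each batch is replaced at most once, so the term $4p$ contributes at most $4J\,\mathbb E\sum_B\phi_B$. Since $\sum_t\ell_t\le2K$, the term $2/K$ contributes at most $4\,\mathbb E\sum_B\phi_B$. ∎

**Interpretation of Lemma 7:** Every new epoch discards all unfinished quantum estimates. Heavy-tailed epoch lengths still give rarely visited triples enough uninterrupted time, at a logarithmic cost. The memory thus serves $SH$ triples at once, instead of $SAH$.

### 5.6 Proof of Theorem 3

Put $\delta^t_x=Q^t(x)-r_x-\langle P_x,V^t_{h+1}\rangle$, $\Delta^t=V^t-V^*$ and $v^t_x=\mathrm{Var}_{P_x}(\Delta^t_{h+1})$. Define the finite quantities
$$\Gamma=\mathbb E\sum_t\mathbf 1_{G_t}\ell_t\sum_xd^t_x(\delta^t_x)^+,\qquad\Sigma=\mathbb E\sum_t\mathbf 1_{G_t}\ell_t\sum_xd^t_xv^t_x .$$
Telescoping gives $V^t_0(s_0)-V^{\pi^t}_0(s_0)=\sum_xd^t_x\delta^t_x$. By Lemma 5, the regret is at most $\Gamma+2$.

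We first bound the variances. On $G_t$ we have $0\le\Delta^t\le H$. For $x=(h,s,\pi^t_h(s))$ we also have $\Delta^t_h(s)\le\delta^t_x+\langle P_x,\Delta^t_{h+1}\rangle$. Shifting the second moments by one step and using $\Delta^t_H=0$,
$$\sum_xd^t_xv^t_x\le\sum_xd^t_x\big(\Delta^t_h(s)^2-\langle P_x,\Delta^t_{h+1}\rangle^2\big)\le2H\sum_xd^t_x(\delta^t_x)^+ .$$
Therefore
$$\Sigma\le2H\Gamma.\tag{4}$$

Next, suppose that $G_t$ holds and that $x$ uses a batch $B$ created in epoch $t'$. Put $u=V^t_{h+1}-W=\Delta^t_{h+1}-\Delta^{t'}_{h+1}$, so that $\mathrm{Var}_{P_x}(u)\le2v^t_x+2v^{t'}_x$. If $\delta^t_x>0$, then $Q^t(x)$ is at most the argument of the clip in (1). Using (2) and $\mathrm{Var}_{\hat P}(u)\le\langle\hat P,\bar u^2\rangle$, we get
$$(\delta^t_x)^+\le\frac{2\beta+\Xi_B(u)^+}N+6\gamma v^{t'}_x+6\gamma v^t_x .$$
Since $n^t_x=2N$, this reads $(\delta^t_x)^+\le\phi^t_x/n^t_x+6\gamma v^t_x$, where
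$$\phi^t_x=\mathbf 1_{G_t}\big(4\beta+2\Xi_B(u)^++12\gamma Nv^{t'}_x\big).$$
For an empty batch the same bound holds with $\phi^t_x=\phi_B=4\beta\ge H$.

For a nonempty batch, $G_t\subseteq G_{t'}$ lets us take $\phi_B=4\beta+2\Xi^*_B+12\gamma\mathbf 1_{G_{t'}}Nv^{t'}_x$. The size $N$ is at most the number of visits to $x$ in epoch $t'$. Given $\mathcal F_{t'}$ and $\ell_{t'}$, that number has mean $\ell_{t'}d^{t'}_x$. Hence $\mathbb E\sum_B\mathbf 1_{G_{t'}}Nv^{t'}_x\le\Sigma$.

There are at most $SAH(J+1)$ batches, so Lemmas 6 and 7 give
$$\Gamma\le8J\Big(4\beta SAH(J+1)+\frac{6SAHJ\ln(K+1)}\gamma\Big)+102J\gamma\Sigma .$$
By (4) and the choice of $\gamma$, the last term is at most $\Gamma/2$. Finally $\beta=O(H\sqrt g\,L^2)$ and $1/\gamma=O(HL)$, so $\Gamma=O(H^2SA\sqrt g\,L^4)$. ∎

## 6. Regret Lower Bound for Limited Quantum Memory

### 6.1 Main Result: The Memory-Regret Tradeoff

**Theorem 8.** *There is a universal constant $c_0>0$ such that, for all $S\ge4$, $A\ge2$, $H\ge3$, $K\ge1$ and $m,q\ge0$,*
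$$\mathcal R(m,q)\ge\frac{c_0}{(q+1)L}\min\Big\{HK,\ \sqrt{H^3SAK},\ H^2SA\sqrt{1+\frac{SH}{Am}}\Big\}.$$
*The last term is infinite when $m=0$. The bound holds even if the limit of $m$ qubits is enforced only between episodes.*

Lemma 1 and Theorems 3 and 8 together give the tradeoff.

**Corollary 9.** *Fix $A\ge2$, and let $q=\lceil CL\rceil$ for a sufficiently large constant $C$. For all $S\ge4$, $H\ge3$, $K\ge1$ and $m\ge0$,*
$$\mathcal R(m,q)=\tilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3SK},\ H^2S\sqrt{1+SH/m}\Big\}\Big).$$

We bound the information gained in one visit (Section 6.2), construct the hard MDPs (Section 6.3), and then prove the theorem (Section 6.4). Entropies $\mathsf H$ and mutual informations $I$ are von Neumann quantities, measured in nats.

### 6.2 Information Gained in One Visit

Let $\psi(u)=u\ln(e/u)$ on $[0,1]$, with $\psi(0)=0$, and let $\psi(u)=1$ for $u>1$. This function is concave and nondecreasing.

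**Lemma 10.** *Let $\rho$ be a positive definite density matrix and let $-\rho\preceq\sigma\preceq\rho$. Then $\|[\sigma,\ln\rho]\|_1\le2e\,\psi(\|\sigma\|_1)$.*

*Proof.* We differentiate an analytic family, following the commutator method of Coifman et al. (1976). Let $u=\|\sigma\|_1\le1$, and assume $u>0$. The entire function $F(z)=\rho^{-z}\sigma\rho^z$ has $F'(0)=[\sigma,\ln\rho]$, and $\|F(z)\|_1$ depends only on $\mathrm{Re}\,z$.

The matrix $X=\rho^{-1/2}\sigma\rho^{-1/2}$ has operator norm at most $1$. So $F(1/2)=X\rho$ and $F(-1/2)=\rho X$ have trace norm at most $1$. By Hadamard's three-lines theorem,
$$\|F(z)\|_1\le u^{1-2|\mathrm{Re}\,z|}\qquad\text{for }|\mathrm{Re}\,z|\le1/2 .$$
On the circle $|z|=1/(2\ln(e/u))$ this is at most $eu$. Cauchy's estimate for $F'(0)$ gives the claim. ∎

For $\tau>0$ define
$$f(p,\iota)=\psi\big(\min\{2p,\ \sqrt{2p\iota}+2p\tau\}\big).$$
This function is jointly concave, is nondecreasing in both arguments, and vanishes at $p=0$.

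**Lemma 11.** *Let $Y$ be a classical random variable and $M$ a finite-dimensional quantum register. Let $b=b(Y)\in\{0,1\}$, $p=\Pr(b=1)$ and $\iota=I(b:M)$. Let $\mathcal U(t)$, $0\le t\le1$, be a smooth path of unitaries with $\|\mathcal U'(t)\|\le\tau$. Then applying $\mathcal U(b)$ to $M$ increases $I(Y:M)$ by at most $6\tau f(p,\iota)$.*

*Proof.* We may assume $\mathcal U(0)=I$. By continuity, we may also assume that the states $\rho_y$ of $M$ given $Y=y$ have full rank. For $j=0,1$ let $\rho^{(j)}=\mathbb E[\mathbf 1_{b=j}\,\rho_Y]$. Define
$$\rho^{(1)}_t=\mathcal U(t)\rho^{(1)}\mathcal U(t)^\dagger,\qquad\bar\rho_t=\rho^{(0)}+\rho^{(1)}_t,\qquad\sigma_t=\rho^{(1)}_t-p\bar\rho_t .$$
Unitaries preserve each $\mathsf H(\rho_y)$, so the increase in information is $\mathsf H(\bar\rho_1)-\mathsf H(\bar\rho_0)$.

Write $\mathcal U'=iG\,\mathcal U$ with $G$ Hermitian and $\|G\|\le\tau$. Since $-\bar\rho_t\preceq\sigma_t\preceq\bar\rho_t$, Lemma 10 gives
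$$\frac{d}{dt}\mathsf H(\bar\rho_t)=-i\,\mathrm{tr}\big(G[\rho^{(1)}_t,\ln\bar\rho_t]\big)=-i\,\mathrm{tr}\big(G[\sigma_t,\ln\bar\rho_t]\big)\le6\tau\,\psi(\|\sigma_t\|_1).$$

From $\sigma_t=(1-p)\rho^{(1)}_t-p\rho^{(0)}$ we get $\|\sigma_t\|_1\le2p$ and $\|\sigma_t-\sigma_0\|_1\le2p\tau$. The relative entropy of $\rho^{(1)}/p$ with respect to $\bar\rho_0$ is at most $\iota/p$. Pinsker's inequality therefore gives $\|\sigma_0\|_1\le\sqrt{2p\iota}$. Integrating over $t$ completes the proof. ∎

**Interpretation of Lemma 11:** A visit of strength $\tau$ yields information of order $\tau$, rather than $\tau^2$, only to the extent that the memory is already correlated with the bit being queried. A small memory cannot be strongly correlated with many bits, and the agent does not know which bit comes next.

### 6.3 A Family of Hard MDPs

The states are the waiting state $s_0$, absorbing states $\oplus$ and $\ominus$, and $S-3$ ordinary states. The reward is $1$ in $\oplus$ and $0$ elsewhere. Let $H'=\lfloor H/3\rfloor$. From $s_0$ at step $h<H'$, every action leads to a uniformly random ordinary state with probability $1/(H'-h)$, and otherwise stays at $s_0$.

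Each episode thus meets exactly one *context* $c=(h,s)$, with $1\le h\le H'$ and $s$ ordinary. The context is independent of the agent's actions and uniform over $D=(S-3)H'$ possibilities, where $SH/20\le D\le SH$.

Draw independent bits $Y_{c,a}$, each equal to $1$ with probability $p_0=1/(4A)$, and write $Y_c=(Y_{c,a})_a$. In context $c$, action $a$ leads to $\oplus$ with probability $\sin^2(\pi/4+\epsilon Y_{c,a})$, and otherwise to $\ominus$. All remaining transitions are self-loops. Each $U_{x,s'}$ is the real rotation by the angle $\arcsin\sqrt{P_x(s')}$.

The parameters are
$$\nu=\min\Big\{1,\frac{DA}{10K}\Big\},\quad\kappa=\min\Big\{1,\sqrt{\frac{2Am}D}\Big\},\quad\tau=\frac{10^{-5}}L\min\Big\{\frac\nu\kappa,\sqrt\nu\Big\},\quad\epsilon=\frac\tau{2q+1},$$
where $\nu/0=\infty$.

Let $(c_k,a_k)$ be the context of episode $k$ and the action taken there. Reaching $\oplus$ earns at least $H/3$, and $\sin^2(\pi/4+\epsilon)-1/2\ge\epsilon/2$. Also $\Pr(Y_c\ne0)\ge1-e^{-1/4}>0.22$. Averaged over $Y$, therefore,
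$$\mathrm{Regret}\ge\frac{H\epsilon}6\sum_{k=1}^K\big(0.22-\Pr(Y_{c_k,a_k}=1)\big).\tag{5}$$

Within an episode, only the visit to $x=(c_k,a_k)$ uses $Y$, and only through the bit $b=Y_{c_k,a_k}$. That visit makes at most $2q$ calls to $U_{x,\oplus}$ and $U_{x,\ominus}$. The next state can be generated by one more call followed by a measurement.

Deferring all measurements, the visit is a unitary $\mathcal U(b)$ followed by operations that do not depend on $Y$. Replacing $\epsilon b$ by $\epsilon t$ gives a path with $\|\mathcal U'(t)\|\le(2q+1)\epsilon=\tau$.

### 6.4 Proof of Theorem 8

Fix an agent. We add two kinds of side information for the analysis, neither of which the agent sees.

- **Audits.** After episode $k$, an independent coin comes up heads with probability $\nu$. If it does, the pair $(c_k,a_k)$ becomes *audited* and its bit is recorded.
- **A random set of contexts.** Draw a size uniformly from $\{0,\dots,D-1\}$ and a uniform set $R$ of contexts of that size, independently of everything else. Let $Y_R=(Y_c)_{c\in R}$.

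Let $T$ consist of the agent's classical history, the audit coins and the recorded bits. Let $M$ denote the agent's qubits. Put
$$p_k=\Pr\big((c_k,a_k)\text{ is unaudited when played, and }Y_{c_k,a_k}=1\big),\qquad\bar p=\frac1K\sum_{k=1}^Kp_k .$$
With $\lambda(1)=-\ln p_0$ and $\lambda(0)=-\ln(1-p_0)$, define the potential
$$\Phi=\mathbb E\sum_{\substack{(c,a)\text{ unaudited}\\ c\notin R}}\lambda(Y_{c,a})\;-\;\mathsf H(Y\mid T,R,Y_R,M).$$
Initially $\Phi=0$. At all times $\Phi\ge0$, because dropping $M$ can only raise the entropy, and entropy is at most cross-entropy.

Operations on $(T,M)$ that do not depend on $Y$ cannot increase $\Phi$. It remains to consider the visit to the context and the audit.

*Step 1: the memory holds little information about the next context.* At the start of an episode, $M$ has $m$ qubits, so $I(Y:M\mid T)\le m$. Let $\pi$ be a uniformly random ordering of the contexts. The new context $c_k$ is independent of $(Y,T,R,M)$. It contributes no information if it lies in $R$, and otherwise it is uniform outside $R$. By the chain rule,
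$$I(Y_{c_k}:M\mid T,R,Y_R,c_k)\le\frac1D\sum_{j=1}^D\mathbb E_\pi\,I\big(Y_{\pi(j)}:M\mid T,Y_{\pi(1)},\dots,Y_{\pi(j-1)}\big)\le\frac mD .$$

Until the calls at the context begin, the agent's operations are determined by $(T,c_k)$. They produce a new history $T'$, which includes $(c_k,a_k)$, and a register $M'$ of any size. Data processing and the chain rule give
$$I(b:M'\mid T',R,Y_R)\le m/D.\tag{6}$$

*Step 2: the visit raises $\Phi$ slowly.* Condition on a value of $(T',R,Y_R)$. If the pair is audited or $c_k\in R$, then $b$ is constant and $\mathcal U(b)$ does not change the entropy. Count these values as having $p=0$. For all other values apply Lemma 11. The average of $p$ is at most $p_k$, and the average of $\iota$ is at most $m/D$ by (6). By concavity, the visit raises $\Phi$ by at most $6\tau f(p_k,m/D)$.

*Step 3: the audit lowers $\Phi$ if the agent plays well.* Let $\chi_k$ be the probability that $(c_k,a_k)$ is unaudited when played. Consider the event that this pair is newly audited and $c_k\notin R$. It has probability $\nu\theta\chi_k$, where $\theta=\Pr(c_k\notin R)\ge1/2$. Given this event, $b=1$ with probability $z=p_k/\chi_k$.

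The first term of $\Phi$ falls by $\nu\theta\chi_k\big(z\lambda(1)+(1-z)\lambda(0)\big)$. The conditional entropy falls by at most $\nu\theta\chi_k$ times the binary entropy of $z$. So $\Phi$ falls by at least $\nu\theta\chi_k\,\mathrm{kl}(z\|p_0)$, where $\mathrm{kl}$ is the binary relative entropy. By its variational formula,
$$\mathrm{kl}(z\|p_0)\ge\frac z{10}-p_0(e^{1/10}-1)\ge\frac{z-1.06p_0}{10}.$$
Hence $\Phi$ falls by at least $\nu(p_k-1.06p_0)/20$. This also holds trivially if $\chi_k=0$.

*Step 4: summing over episodes.* Since $\Phi$ starts at $0$ and stays nonnegative, concavity gives
$$\frac\nu{20}(\bar p-1.06p_0)\le6\tau f(\bar p,m/D).$$
Suppose that $\bar p\ge1.2p_0$. Then the left side is at least $\nu\bar p/172$. The ratio $f(p,m/D)/p$ is nonincreasing in $p$, and $f(p_0,m/D)\le\psi(2p_0(\kappa+\tau))$. Therefore
$$\nu\le2064\,\tau(\kappa+\tau)\ln\frac{2eA}\tau .\tag{7}$$

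Our parameters satisfy $\tau(\kappa+\tau)\le2\cdot10^{-5}\nu/L$. They also satisfy $\tau\ge10^{-5}/(5KL)$, so $\ln(2eA/\tau)\le3L+\ln10^5\le15L$. The right side of (7) is then below $0.62\nu$, a contradiction. Thus $\bar p<1.2p_0$.

*Step 5: the regret.* The expected number of audited pairs with bit $1$ is at most $\nu K\bar p$. Since $c_k$ is uniform and independent of the past, episode $k$ plays such a pair with probability at most $\nu K\bar p/D\le A\bar p/10$. Hence
$$\frac1K\sum_k\Pr(Y_{c_k,a_k}=1)\le1.2p_0\Big(1+\frac A{10}\Big)\le0.18 .$$
By (5), some MDP in the family has
$$\mathrm{Regret}\ge\frac{HK\tau}{150(2q+1)}\ge\frac{10^{-5}H}{150(2q+1)L}\min\Big\{K,\ \sqrt{\frac{DAK}{10}},\ \frac{DA}{10\kappa}\Big\}.$$
The theorem follows from $D\ge SH/20$ and $1/\kappa=\max\{1,\sqrt{D/(2Am)}\}$. The memory limit was used only in Step 1, at the start of an episode. ∎

## 7. Conclusion and Future Work

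When quantum oracles are available only along a classical trajectory, the size of the quantum memory governs the regret. For a fixed number of actions and up to logarithmic factors, an agent with $m\le SH$ qubits gains nothing before $S^2H^2/m$ episodes. After that, its minimax regret is $\sqrt{SH/m}$ times that of an agent with unlimited memory.

Several questions remain. For growing $A$ and $1\le m<SH$, our bounds differ by a factor of up to $\min\{\sqrt A,\sqrt{1+SH/m}\}$, and we do not know whether either is tight. Our upper bound holds in expectation, and a high-probability version would need a different epoch schedule. We have also not optimized the logarithmic factors or the dependence on $q$.
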